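# A short proof of the QUIVER allocation and its Cramér–Rao ratio for a linear shot oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coyle, Raj, Umathe, Cherrat and Kashefi derive QUIVER, a rule that sets the number of directions $V$ and the shots per direction $M$ in a forward gradient estimator with $N$ parameters. We give a short, self-contained proof of their main theorem for an oracle that returns directional derivatives with Gaussian noise and no finite-difference bias. It covers the optimality of Rademacher directions among laws with independent, centred, unit-variance coordinates, the optimal real-valued allocation, and the Cramér–Rao bound for unbiased estimators. The lower bound allows adaptive queries and needs no Fisher matrix.

For queries of length at most $R$, QUIVER's cost is $(R^2/\alpha)(N-1+\alpha)/N$ times the bound, where $\alpha$ encodes the minimum shot count per direction. The announced factor $(N-1+\alpha)/N$ is the case $R^2=\alpha$. It does not hold for fixed $\alpha$ and large $N$ if competitors may use QUIVER's own queries without restriction. We prove that the factor $(N-1+\alpha+V)/N$ does hold, up to integer rounding, against all estimators that obey the same minimum shot count and are unbiased and equally accurate on all gradients of the given norm.

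## 1 Introduction

Gradients of a parameterised quantum circuit are paid for in measurement shots. The parameter-shift rule [1] spends them on one coordinate at a time, SPSA [2] spends them on one random direction, and iCANS [3] redistributes them between coordinates during training. Coyle et al. [4, 5] use forward gradients [6], which average over $V$ random directions, and choose $V$ together with the shot count $M$.

Their main theorem (called Theorem 4 in [4]; see Theorem 1, Proposition 2 and Corollary 1 of [5]) makes three assertions. Rademacher directions uniquely minimise the second moment. The cheapest pair $(V,M)$ at a given accuracy has a closed form. Its cost matches a Cramér–Rao bound up to the factor $(N-1+\alpha)/N$.

This paper makes three contributions, all for the linear Gaussian oracle of Section 2.

1. **A short proof.** Theorem 1 obtains the second moment from one conditional variance, the allocation from the monotonicity of an affine function, and the lower bound for unbiased estimators from one Cauchy–Schwarz inequality. It invokes no result from [4, 5] or from estimation theory.

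2. **The role of the query length.** The announced factor is the ratio to the bound for queries of squared length $\alpha$, whereas Rademacher queries have squared length $N$. Read as near-optimality among all unbiased estimators on QUIVER's own oracle, the third assertion is false in this model. Proposition 2 gives a counterexample.

3. **Optimality under the shot floor.** Theorem 3 replaces that reading. Suppose competitors must obey the same minimum shot count, and must be unbiased and meet the accuracy target on all gradients of the given norm. Then QUIVER is optimal within the factor $(N-1+\alpha+V^*)/N$, before rounding, where $V^*$ is its number of directions.

The closest earlier result to the first assertion is Belouze's noiseless version [7], proved by expanding a sum of fourth moments and sorting its index patterns. Sadegh and Spall [8] prove a related optimality result for SPSA, and Ma and Huang [9] treat all isotropic directions of fixed length. Conditioning on one coordinate removes the expansion.

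The textbook route to the lower bound forms the Fisher matrix $F$, checks that it is invertible, applies the matrix inequality $\mathrm{Cov}\succeq F^{-1}$, and bounds $\operatorname{tr}F^{-1}$ through the eigenvalues of $F$. We replace these steps by correlating the estimator's error with the shot-noise term of a forward gradient. That term is a multiple of the score, so the underlying idea is Rao's [10]. Pairing the two vectors in a single inner product is familiar from Gill and Levit's proof of the multivariate van Trees inequality [11].

We work from the statement in [4] and the estimator in [5]. We have not consulted the formal oracle definition or the appendix proofs of [5]. We therefore define the oracle explicitly, leave the query length free, and treat other noise models in Appendix B.

## 2 Forward gradient framework

Let $N\ge2$, and let $g=\nabla f(\theta)\in\mathbb R^N$ be the unknown gradient. A call to the *shot oracle* in direction $v$ returns

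$$y=v\cdot g+\xi ,$$

where $\xi\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $v$ and of everything before the call. A call models one shot at each of $\theta\pm\varepsilon v$, so $n$ calls cost $B=2n$ shots. The amplification of noise by $1/\varepsilon^2$ is included in $\sigma^2$. Finite-difference bias is not modelled.

An *estimator* draws a random seed whose law does not depend on $g$. It chooses each query $v_1,\dots,v_n$ as a measurable function of the seed and the earlier answers, and outputs a measurable function $\hat g$ of the whole record. We write $\mathrm{MSE}=\mathbb E\|\hat g-g\|^2$. For an unbiased estimator,

$$\mathbb E\|\hat g\|^2=\|g\|^2+\mathrm{MSE},$$

so minimising the second moment is the same as minimising the MSE.

The *forward gradient estimator* draws i.i.d. directions $v^1,\dots,v^V$, averages $M$ calls in direction $v^\ell$ to obtain $\bar y_\ell$, and returns

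$$\hat g^{\mathsf F}=\frac1V\sum_{\ell=1}^V\bar y_\ell\,v^\ell . \tag{1}$$

Its cost is $B=2VM$. A *Rademacher* direction has independent, uniform $\pm1$ coordinates.

## 3 QUIVER: allocation and lower bound

The theorem concerns the allocation at the true values of $\|g\|^2$ and $\sigma^2$. The optimiser in [4] substitutes running estimates for them.

**Theorem 1.** *Consider the oracle of Section 2, and let $\tau>0$.*

**(i) Directions.** *Suppose the coordinates of each direction are independent, with mean $0$ and variance $1$. Then $\hat g^{\mathsf F}$ is unbiased and*

$$V\cdot\mathrm{MSE}=(N-1)\|g\|^2+\frac{N\sigma^2}{M}+\sum_{i:\,g_i\ne0} g_i^2\,\mathbb E\big[(v_i^2-1)^2\big]. \tag{2}$$

*At fixed $V$ and $M$, the Rademacher law is the only such law that minimises the second moment for every $g$. Among such laws with identically distributed coordinates, it is the only minimiser at each $g\neq0$.*

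**(ii) Allocation.** *Let $g\ne0$ and $M_{\min}>0$, and put $\alpha=N\sigma^2/(M_{\min}\|g\|^2)$. Use Rademacher directions and treat $V,M$ in (2) as positive reals. The unique minimiser of $2VM$ subject to $\mathrm{MSE}\le\tau^2$ and $M\ge M_{\min}$, and its cost, are*

$$V^*=\frac{(N-1+\alpha)\|g\|^2}{\tau^2},\qquad M^*=\frac{N\sigma^2}{\alpha\|g\|^2},\qquad B^*=\frac{2N(N-1+\alpha)\sigma^2}{\alpha\tau^2}. \tag{3}$$

**(iii) Cramér–Rao bound.** *Suppose an estimator, possibly adaptive, uses queries of length at most $R>0$, is unbiased on a neighbourhood of $g$, and has $\mathrm{MSE}\le\tau^2$ at $g$. Then*

$$B\ \ge\ B_{\rm CRB}(R):=\frac{2N^2\sigma^2}{R^2\tau^2}. \tag{4}$$

**(iv) Ratio.** *In the setting of (ii),*

$$\frac{B^*}{B_{\rm CRB}(R)}=\frac{R^2}{\alpha}\cdot\frac{N-1+\alpha}{N}. \tag{5}$$

*For $R^2=\alpha$ this is $(N-1+\alpha)/N$, which tends to $1$ as $N\to\infty$ with $\alpha$ fixed.*

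**Proof of (i).** A single summand $\bar yv$ of (1) has mean $\mathbb E[vv^\top]g=g$. Given $v_i$, the variable $\bar y$ has mean $g_iv_i$ and variance $\|g\|^2-g_i^2+\sigma^2/M$. Hence

$$\mathbb E[\bar y^2v_i^2]=\|g\|^2+\frac{\sigma^2}{M}+g_i^2\,(\mathbb E v_i^4-1),$$

where the last term is absent if $g_i=0$. Sum over $i$ and subtract $\|g\|^2$. Since $\mathbb Ev_i^4-1=\mathbb E(v_i^2-1)^2$, this gives (2) for $V=1$. Averaging $V$ independent copies divides the MSE by $V$.

The last sum in (2) is nonnegative. It vanishes exactly when $v_i=\pm1$ almost surely for each $i$ with $g_i\neq0$, and mean zero then makes the two signs equally likely. This gives both uniqueness claims. ∎

**Proof of (ii).** By (2), every feasible pair satisfies

$$\tau^2\,VM\ \ge\ (N-1)\|g\|^2M+N\sigma^2\ \ge\ (N-1)\|g\|^2M_{\min}+N\sigma^2 .$$

Equality holds throughout exactly when $\mathrm{MSE}=\tau^2$ and $M=M_{\min}$. These two equations give (3). ∎

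**Proof of (iii) and (iv).** All expectations are taken under $g$. Put

$$W=\sum_{k=1}^n\xi_kv_k,\qquad \xi_k=y_k-v_k\cdot g .$$

Each $\xi_k$ is centred and independent of $v_k$ and the past. The cross terms in $\mathbb E\|W\|^2$ therefore vanish, and $\mathbb E\|W\|^2\le nR^2\sigma^2$.

Replacing $g$ by $g+te_i$ shifts the conditional mean of the $k$th answer by $tv_{k,i}$ and leaves the rule for choosing queries unchanged. So it multiplies the density of the record by

$$L_t=\exp\Big(\frac{tW_i}{\sigma^2}-\frac{t^2}{2\sigma^2}\sum_kv_{k,i}^2\Big).$$

For small $t>0$, unbiasedness at $g$ and at $g+te_i$ gives

$$\mathbb E\Big[(\hat g_i-g_i)\,\frac{L_t-1}{t}\Big]=1 .$$

For $t\le1$ we have $|\log L_t|\le tZ$, where $Z=(R\sum_k|\xi_k|+nR^2)/\sigma^2$, and so $|L_t-1|/t\le e^Z$. Both $e^Z$ and $\hat g_i-g_i$ are square integrable. Letting $t\to0$, dominated convergence gives $\mathbb E[(\hat g_i-g_i)W_i]=\sigma^2$. Sum over $i$ and apply Cauchy–Schwarz:

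$$N\sigma^2=\mathbb E\big[(\hat g-g)\cdot W\big]\ \le\ \tau R\sigma\sqrt n . \tag{6}$$

Since $B=2n$, this is (4). Dividing $B^*$ by $B_{\rm CRB}(R)$ gives (5). ∎

## 4 Optimality on a common oracle

The allocation (3) is the one announced in [4]. Given its cost, the ratio $(N-1+\alpha)/N$ requires the benchmark to be $2N^2\sigma^2/(\alpha\tau^2)=B_{\rm CRB}(\sqrt\alpha)$. For $\alpha=1$ this is the bound for unit queries, such as the coordinate directions of the parameter-shift rule.

QUIVER's own queries have $R^2=N$, for which (5) equals $(N-1+\alpha)/\alpha$. A classical construction shows that this gap is real. It goes back to Hotelling's weighing designs [12]; see [13] for Hadamard directions in SPSA and [14] for random orthogonal directions.

**Proposition 2.** *Let $h_1,\dots,h_N$ be orthogonal vectors of squared length $N$. Choose $V\le N$ of them uniformly without replacement and use them in (1). The resulting estimator is unbiased, and*

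$$\mathrm{MSE}=\Big(\frac NV-1\Big)\|g\|^2+\frac{N\sigma^2}{VM}. \tag{7}$$

**Proof.** Each chosen direction has $\mathbb E[vv^\top]=\frac1N\sum_jh_jh_j^\top=I$. This gives unbiasedness and $\mathbb E\bar y_\ell^2=\|g\|^2+\sigma^2/M$. By orthogonality, $\|\hat g\|^2=(N/V^2)\sum_\ell\bar y_\ell^2$. Take expectations and subtract $\|g\|^2$. ∎

When $N$ is a power of two, the $h_j$ can be the rows of a Hadamard matrix. These are $\pm1$ vectors, so any oracle that runs QUIVER must answer them. If $\sigma^2/\tau^2$ is an integer, the choice $V=N$, $M=\sigma^2/\tau^2$ attains $B_{\rm CRB}(\sqrt N)$ exactly.

For example, take $N=128$ and $\|g\|=\sigma=\tau=\alpha=1$. Then $(N-1+\alpha)/N=1$, yet QUIVER uses $32{,}768$ shots and the Hadamard estimator reaches the same MSE with $256$. No valid lower bound for all unbiased estimators on this oracle can be close to $B^*$, however it is derived. Table 1 summarises the comparison.

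**Table 1: Shots needed for $\mathrm{MSE}=\tau^2$, before rounding.**

| Directions | Squared length | $V$ | Shots | Ratio to (4) at that length |
|---|---|---|---|---|
| Coordinate basis | $1$ | $N$ | $2N^2\sigma^2/\tau^2$ | $1$ |
| Rademacher (QUIVER) | $N$ | $V^*$ | $2N(N-1+\alpha)\sigma^2/(\alpha\tau^2)$ | $(N-1+\alpha)/\alpha$ |
| Hadamard rows | $N$ | $N$ | $2N\sigma^2/\tau^2$ | $1$ |

The competitor in the example ignores the floor $M\ge M_{\min}$. Imposing the floor on every estimator restores a factor close to the announced one.

**Theorem 3.** *Fix $r,\tau,M_{\min}>0$, and define $\alpha,V^*,B^*$ as in Theorem 1(ii) with $\|g\|=r$. Consider an estimator of cost $B$ that makes at least $M_{\min}$ calls in each direction it uses. Its directions may be adaptive and of any length. If it is unbiased with $\mathrm{MSE}\le\tau^2$ at every $g$ of norm $r$, then*

$$B\ \ge\ B_{\rm floor}:=\frac{2M_{\min}Nr^2}{r^2+\tau^2},\qquad\text{and}\qquad\frac{B^*}{B_{\rm floor}}=\frac{N-1+\alpha+V^*}{N}. \tag{8}$$

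The proof is in Appendix A. The ratio tends to $1$ whenever $\alpha+V^*=o(N)$. For bounded $\alpha$, this is the regime $V\ll N$ studied in [4].

The bound is nearly attained. Suppose $M_{\min}$ and $V=(N+\alpha)r^2/(r^2+\tau^2)$ are integers, with $V\le N$. By (7), orthogonal directions with $M=M_{\min}$ then give $\mathrm{MSE}=\tau^2$ at cost $(1+\alpha/N)B_{\rm floor}$. So the term $V^*$ in (8) reflects a real cost of drawing the directions independently.

## 5 Discussion

The vector $W$ links the upper and lower bounds. For the forward gradient estimator, $W/(VM)$ is exactly the shot-noise part of the error. With Rademacher directions its mean square is $N\sigma^2/(VM)$, the least MSE that (6) permits at $R^2=N$. The whole excess over the Cramér–Rao bound is therefore the direction-sampling term $(N-1)\|g\|^2/V$. The proof of Theorem 3 shows that for $V\ll N$, an unbiased estimator can avoid only a small fraction of this term in the worst case over gradients of a given norm.

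If $M_{\min}$ is an integer, rounding $V^*$ up preserves feasibility and multiplies the cost by less than $1+1/V^*$. All results here concern a single gradient estimate. They do not address finite-difference bias, errors in the running averages, or the cost of a full training run.

## Appendix A: Proof of Theorem 3

The estimator uses at most $V=\lfloor B/(2M_{\min})\rfloor$ distinct directions. It suffices to show that $V\ge Nr^2/(r^2+\tau^2)$, so we may assume $V<N$.

Give the estimator the exact value $v\cdot g$ for each direction it uses, and let it simulate the noise from its seed. Apply Gram–Schmidt to the directions as they appear, adding extra queries if necessary. We may then assume that it observes exactly $V$ numbers $a_k=u_k\cdot g$. Here the $u_k$ are orthonormal, and $u_k$ is determined by the seed and $a_1,\dots,a_{k-1}$.

We use a standard rotational-invariance argument; a Gaussian version appears in [15, Lemma 6.1]. Draw $g$ uniformly from the sphere of radius $r$, independently of the seed, and put $p_k=\sum_{j\le k}a_ju_j$. Given the seed and $a_1,\dots,a_k$, the residual $g-p_k$ is uniform on a centred sphere in $\{u_1,\dots,u_k\}^\perp$. This follows by induction, because fixing one coordinate of a uniform point on a sphere leaves the others uniform on a smaller sphere.

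The conditional mean of $a_{k+1}^2$ is therefore $\|g-p_k\|^2/(N-k)$, so

$$\mathbb E\|g-p_{k+1}\|^2=\frac{N-k-1}{N-k}\,\mathbb E\|g-p_k\|^2 .$$

The product telescopes to $\mathbb E\|g-p_V\|^2=(N-V)r^2/N$. Hence $\mathbb E\|p_V\|^2=Vr^2/N$.

The seed and $a_1,\dots,a_V$ determine $\hat g$, and given them $g-p_V$ has mean zero. Unbiasedness and Cauchy–Schwarz now give

$$r^2=\mathbb E[\hat g\cdot g]=\mathbb E[\hat g\cdot p_V]\le\sqrt{r^2+\tau^2}\,\sqrt{Vr^2/N}.$$

This is the required bound on $V$. Finally, $B^*=2M_{\min}V^*$ and $V^*\tau^2/r^2=N-1+\alpha$, which gives the ratio in (8). ∎

## Appendix B: Other noise and direction models

**General noise.** Theorem 1(i), Theorem 1(ii) and Proposition 2 use only the independence, mean and variance of the noise. The bound (4) also applies to any estimator required to work for all centred noise laws of variance $\sigma^2$, since the Gaussian law is one of them.

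**Direction-dependent variance.** Suppose that, given the directions, the noises are independent and centred, with variance $s^2(v)$ in direction $v$. For Rademacher $v$,

$$\mathbb E\|\bar yv\|^2=N\,\mathbb E\bar y^2=N\big(\|g\|^2+\mathbb E[s^2(v)]/M\big).$$

So the Rademacher case of (2), and the allocation (3), hold exactly with $\sigma^2=\mathbb E[s^2(v)]$. No concentration of $s^2(v)$ is needed. Formula (7) holds with the same $\sigma^2$ if the columns of the Hadamard matrix receive independent uniform signs, because each row is then a Rademacher vector.

**Two-outcome measurements.** Suppose a call returns $\pm c$ with mean $v\cdot g$. Suppose also that every permitted query has length at most $R$ and, at the true $g$, variance $s^2(v)=c^2-(v\cdot g)^2\ge\sigma^2$. Then (4) still holds. In its proof, take

$$W=\sum_k\frac{\sigma^2}{s^2(v_k)}\,\xi_kv_k,\qquad L_t=\prod_k\Big(1+\frac{t\,\xi_kv_{k,i}}{s^2(v_k)}\Big).$$

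The $\xi_k$ are conditionally centred, so again $\mathbb E\|W\|^2\le nR^2\sigma^2$. The likelihood ratio $L_t$ is a polynomial in $t$ with bounded coefficients, and its derivative at zero is $W_i/\sigma^2$. This gives (6).

**Unbounded directions.** For the Gaussian oracle, put $Q=\sum_k\|v_k\|^2$. The length restriction in Theorem 1(iii) may be replaced by the conditions $\mathbb EQ\le nR^2$ and $\mathbb Ee^{\lambda Q}<\infty$ for some $\lambda>0$. This covers standard Gaussian directions with $R^2=N$.

Only the domination step changes. Take $Z=(Q+\sum_k\xi_k^2)/\sigma^2$, and choose $\delta\in(0,1]$ so small that $e^{\delta Z}$ is square integrable. For $0<t\le\delta$ we have $|\log L_t|\le tZ$, and hence $|L_t-1|/t\le e^{\delta Z}/\delta$.
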